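# Sharp Generalization Bounds for Discrete Key-Value Bottlenecks under Arbitrary Input Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete key-value bottleneck quantizes frozen features with $C$ codebooks of $K$ keys and pools the retrieved values to predict one of $L$ labels. Träuble et al. (2023) bounded its risk under a single input shift fixed in advance, with a constant that can be exponential in $C$. We determine the optimal bound for the classification error, allowing an adversary to choose the shifted input from an arbitrary set after seeing the trained model. If the reachable key tuples lie in a Hamming ball of radius $t$, the generalization gap at risk $\rho$ is at most of order
$$\sqrt{\frac{\rho\,CKL}{n}\,\ln\Big(2\min\Big\{C,\frac{L(t+1)}{\rho}\Big\}\Big)}.$$
The logarithm never exceeds $\ln 2C$, whatever the encoder, the perturbations or the size of the values. General robust learning bounds have a factor $C\ln K$ in its place. We prove a matching lower bound at every radius and sample size and every risk level up to $1/2$, provided $L\le K^{\lfloor C/2\rfloor}$. We also treat other losses, and show that a linear probe admits no comparable guarantee.

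## 1. Introduction

A classifier is rarely tested on exactly the distribution on which it was trained. The discrete key-value bottleneck of Träuble et al. (2023) addresses this by placing frozen codebooks after a pre-trained encoder and learning only the values attached to the keys. Their Theorem 3.1 states that, for a loss in $[0,M]$ and a random shift $g_\epsilon$, the trained model $f$ satisfies
$$\mathbb E\,\ell(f(g_\epsilon(x)),y)\le \frac1n\sum_{i=1}^n\ell(f(x_i),y_i)+\mathcal B_{g_\epsilon}(f)+c_0\sqrt{\frac{2\ln(2e/\delta)}{n}}\tag{1}$$
with probability at least $1-\delta$. The term $\mathcal B_{g_\epsilon}$ measures the effect of the shift.

This leaves three questions. The first is the size of $c_0$. The proof gives $c_0$ of order $M\sqrt{|\mathcal K|L\ln(|\mathcal K|L)}$ in the worst case. Here $\mathcal K$ is the set of reachable key tuples, which can have $K^C$ elements.

The second concerns the shift. It must be fixed before the data are seen, and $\mathcal B_{g_\epsilon}$ is shown to vanish only when no key ever changes. Nothing is said about shifts chosen in response to the trained model.

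The third is whether the bottleneck has a real advantage over a model without one. The original argument compares two upper bounds.

**Contributions:** We answer these questions for the pooled architecture used by Träuble et al. Theorem 3.1 bounds the worst-case error over arbitrary sets of shifted inputs. It reduces the known dependence on the number of changed keys from linear to logarithmic, and its fast rate has no $\ln n$ factor. Theorem 3.3 shows that the bound is optimal up to universal constants. Theorem 3.4 proves (1), with the same shift term, with a polynomial constant for the usual losses. Proposition 3.5 separates the bottleneck from a linear probe on the same encoder.

## 2. Encoding, Key Lookup and Pooled Decoding

We recall the architecture. Throughout, $C\ge1$, $K,L\ge2$, $[L]=\{1,\dots,L\}$ and $D=CKL$.

**Step 1: Encoding.** A frozen encoder and $C$ frozen projections turn an input $x\in\mathcal X$ into $C$ heads.

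**Step 2: Key Lookup.** Each head selects the nearest of its $K$ keys. This defines a map
$$\kappa:\mathcal X\to\mathcal A=\{0,\dots,K-1\}^C$$
with image $\mathcal K$. Our upper bounds use only that $\kappa$ is fixed independently of the training sample. We write $d_H$ for the Hamming distance on $\mathcal A$.

**Step 3: Pooled Decoding.** The retrieved values are averaged. Absorbing the factor $1/C$ into the values $v\in\mathbb R^D$, the score of label $j$ at the tuple $a$ is
$$\sum_{h=1}^C v_{h,a_h,j}=\langle v,\phi(a,j)\rangle ,$$
where $\phi(a,j)\in\{0,1\}^D$ has $C$ ones. Let $p_v(a)$ be the softmax of the scores, and let $f_v(a)$ be the smallest label of maximal score.

No constraint is placed on $v$. Values of any dimension followed by a learned affine decoder also give scores of this form, so they are covered as well.

## 3. Theoretical Analysis

Let $S=((x_i,y_i))_{i=1}^n$ be an i.i.d. sample from a distribution on $\mathcal X\times[L]$, let $\epsilon$ be independent noise, and let $\delta\in(0,1)$. All maps are assumed measurable. The letters $c,c'$ denote positive universal constants that may change between occurrences.

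A *shift model* $G$ assigns to each $(x,\epsilon)$ a nonempty set $G_\epsilon(x)\subseteq\mathcal A$, from which an adversary picks a tuple. It has *radius at most $t$* if each such set lies in some Hamming ball of radius $t$. There are three main examples.

- The setting of (1) is $G_\epsilon(x)=\{\kappa(g_\epsilon(x))\}$. Its radius is $0$, however many keys $g_\epsilon$ changes.
- A nonempty set $\mathcal U(x)\subseteq\mathcal X$ of perturbed inputs, such as a norm ball or all rotations of an image, gives $G(x)=\kappa(\mathcal U(x))$. Its radius is always at most $C$.
- The ball $G(x)=\{a:d_H(a,\kappa(x))\le t\}$ covers all shifts that change at most $t$ keys.

Define the loss and the risk by
$$\ell_G(v;x,y)=\Pr_\epsilon\big(\exists a\in G_\epsilon(x):f_v(a)\ne y\big),\qquad R_G(v)=\mathbb E\,\ell_G(v;x,y).$$
We use two sample versions of the risk:
$$\hat R_G(v)=\frac1n\sum_i\ell_G(v;x_i,y_i),\qquad \bar R_G(v)=\frac1n\sum_i\mathbb E\big[\ell_G(v;x,y)\mid\kappa(x)=\kappa(x_i),\,y=y_i\big].$$
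The shift term in (1) is
$$\mathcal B_{g_\epsilon}(f)=\frac1n\sum_i\mathbb E\big[\ell(f(g_\epsilon(x)),y)-\ell(f(x),y)\mid\kappa(x)=\kappa(x_i),\,y=y_i\big].$$
In the first example, $\bar R_G$ is therefore exactly the training error plus $\mathcal B_{g_\epsilon}$. Finally, for $0<\rho\le1$, put
$$\Gamma_t(\rho)=D\ln\Big(2\min\Big\{C,\frac{L(t+1)}{\rho}\Big\}\Big).$$

Our main result is proved in Appendix A.

**Theorem 3.1.** *Let $G$ be a shift model of radius at most $t$. With probability at least $1-\delta$, the following holds for all $v\in\mathbb R^D$, where $R=R_G(v)$ and $r=\min\{\hat R_G(v),\bar R_G(v)\}$:*
$$R\le r+c\sqrt{\frac{R\,\big(\Gamma_t(R)+\ln(1/\delta)\big)}{n}}.\tag{2}$$
*The last term is read as zero when $R=0$. On the same event,*
$$R\le r+c\sqrt{\frac{D\ln(2\min\{C,L(t+1)\})+\ln(1/\delta)}{n}}\tag{3}$$
*and*
$$R\le r+c\sqrt{r\Delta}+c\Delta,\qquad \Delta=\frac{D\ln 2C+\ln(1/\delta)}{n}.\tag{4}$$

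The theorem also covers shifts that are unknown at training time. Let $\hat R_t(v)$ be the fraction of training examples that can be misclassified by changing at most $t$ keys.

**Corollary 3.2.** *With probability at least $1-\delta$, for all $v$, all $t\in\{0,\dots,C\}$ and all shifts $g_\epsilon$, including those that depend on $S$ and $v$,*
$$\Pr\big(f_v(\kappa(g_\epsilon(x)))\ne y\big)\le\hat R_t(v)+\Pr\big(d_H(\kappa(g_\epsilon(x)),\kappa(x))>t\big)+c\sqrt{\frac{\Gamma_t(1)+\ln(1/\delta)}{n}}.$$

The next theorem, proved in Appendix B, shows that every part of $\Gamma_t(\rho)$ is needed. A *training rule* is any map $S\mapsto v^S$.

**Theorem 3.3.** *Suppose that $\kappa$ is onto and $L\le K^{\lfloor C/2\rfloor}$. Let $n\ge1$, $t\in\{0,\dots,C\}$ and $0<\rho\le1/2$. Let $\Psi$ be the supremum of $\mathbb E[R_G(v^S)-\hat R_G(v^S)]$ over all data distributions, all shift models of radius at most $t$, and all training rules that always satisfy $R_G(v^S)\le\rho$. Then*
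$$c'\min\Big\{\rho,\sqrt{\rho\,\Gamma_t(\rho)/n}\Big\}\le\Psi\le c\min\Big\{\rho,\sqrt{\rho\,\Gamma_t(\rho)/n}\Big\}.$$
*The lower bound holds with $G(x)$ the Hamming ball of radius $\min\{t,\lfloor C/4\rfloor\}$ around $\kappa(x)$. For this $G$, if $n\rho\le c'\Gamma_t(\rho)$, there are also a distribution and a rule with $\hat R_G(v^S)=0$ and $\mathbb E R_G(v^S)\ge\rho/2$.*

We now return to a single shift and allow a general loss $\ell(p,y)\in[0,M]$ of the softmax output. Let $\Lambda\in[1,\infty]$ satisfy
$$|\ell(p,y)-\ell(p',y)|\le M\,\mathbf 1\{\arg\max p\ne\arg\max p'\}+M\Lambda\,\mathrm{TV}(p,p').\tag{5}$$
Here $\mathrm{TV}$ is the total variation distance, and ties go to the smallest label. The choice $\Lambda=\infty$ imposes no condition. Any cost of the predicted label has $\Lambda=1$, and the cross-entropy clipped at $M$ has $\Lambda=e^M/M$.

**Theorem 3.4.** *For every shift $g_\epsilon$, with probability at least $1-\delta$, all models $f=p_v\circ\kappa$ satisfy (1) with*
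$$c_0=cM\sqrt{\min\big\{|\mathcal K|L,\ D\ln(2\Lambda\min\{C,L\})\big\}}.$$
*A polynomial constant requires some condition on the loss. If $\kappa$ is onto and $L=2$, there are a $\{0,1\}$-valued loss, a distribution and a training rule whose expected gap, without any shift, is at least $c'\min\{1,\sqrt{K^C/n}\}$.*

The proof is in Appendix C. Our last statement, proved in Appendix D, concerns a model without the bottleneck.

**Proposition 3.5.** *Let $\mathcal X=\mathbb R$, $L=2$ and $\mathcal U(x)=[x-1,x+1]$. For every $n$ there are a continuous piecewise linear encoder $z:\mathbb R\to\mathbb R^2$ and a data distribution with the following property. With probability one, some affine classifier on $z$ has worst-case training error $0$ over $\mathcal U$ and worst-case risk at least $9/10$.*

**Implications for the Architecture:** For the classification error, the number of samples needed is at most of order $CKL\ln 2C$ at any fixed accuracy, and this remains true under arbitrary adversarial perturbations. By (4), zero worst-case training error implies worst-case risk at most $c\Delta$. This applies in particular to the encoder of Proposition 3.5, on which a probe with three parameters has no such guarantee.

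Corollary 3.2 replaces the requirement that all keys be preserved by a trade-off in $t$. The key-preserving case of Träuble et al. is $t=0$ with a vanishing second term. The quantity $\hat R_t(v)$ is easy to compute: for each example and each competing label, find the largest gain available from changing each head, and add up the $t$ largest gains.

## 4. Related Work

Inequality (1) belongs to the family of partition-based bounds. Xu and Mannor (2012) give a rate of order $\sqrt{|\mathcal K|L/n}$. Kawaguchi et al. (2022) replace the number of cells by the number of occupied cells, up to a logarithm. These bounds ignore the pooling step, and they are vacuous when the training examples have distinct key tuples.

A stronger baseline views $f_v$ as a multiclass linear classifier with $D$ parameters, which gives complexity $D\ln L$ (see Daniely and Shalev-Shwartz, 2014). Perturbation sets of size $k$ cost a further $\ln k$ (Attias et al., 2022), and here $\ln k$ can be of order $t\ln(eCK/t)$. The bound of Delgosha et al. (2024) for truncated linear classifiers under sparse attacks grows similarly with the budget. First-order VC bounds carry a further $\ln(1/\rho)$ (Li et al., 2001), whose role for Euclidean halfspaces is studied by Kontorovich and Larsen (2026). The table lists the resulting complexity terms up to constants. For the baseline we take the favorable form, given by direct hyperplane counting, in which these logarithms add.

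| Shift | Hyperplane counting | Theorem 3.1 |
|---|---|---|
| single | $D\ln(L/\rho)$ | $D\ln(2\min\{C,L/\rho\})$ |
| radius $t\ge1$ | $D\,(t\ln(eCK/t)+\ln(L/\rho))$ | $D\ln(2\min\{C,Lt/\rho\})$ |
| arbitrary | $D\,(C\ln K+\ln(L/\rho))$ | $D\ln2C$ |

Our counting argument uses a classical fact: a vertex of a Minkowski sum determines the vertices that sum to it. Chow's theorem (1961) and Fredman's bound for set maxima (see Graham et al., 1980) rest on this idea. Elizalde and Woods (2007) count inference functions of graphical models through Minkowski sums of lattice polytopes. We apply the fact to the adversary's best responses, arranged so that correctly classified examples contribute zero. The passage from counting to packing follows Dudley (1978), and the localization is standard (Giné and Koltchinskii, 2006).

Constructions that store logarithmically many bits per parameter appear in Maass (1994), Eisenstat and Angluin (2007) and Csikós et al. (2018). Our lower bound is in their spirit. Proposition 3.5 adapts to frozen encoders a phenomenon found by Cullina et al. (2018) and Montasser et al. (2019). The sorting procedure for $\hat R_t$ is known for ensembles of decision stumps (Wang et al., 2020).

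## 5. Limitations and Extensions

**Training Rules.** Like (1), our upper bounds hold for every way of choosing the values, and Theorem 3.3 proves optimality among such guarantees. A specific optimizer, a norm constraint or a benign distribution may allow better bounds. In the CIFAR10 experiments of Träuble et al., $D\approx10^7$ exceeds the sample size, so our bounds do not explain the accuracies reported there.

**Parameter Range.** The upper bounds hold for all parameters. We do not determine the optimal order when $L>K^{\lfloor C/2\rfloor}$ or when $\kappa$ is not onto. We have not optimized constants.

**Losses and Decoders.** Set-valued shifts are treated only for the classification error. The polynomial bounds require scores that are additive over heads.

**Sampling.** The examples may be presented in any order, including class by class, but the training set as a whole is assumed i.i.d.

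## 6. Conclusion

We found the worst-case generalization gap of a pooled key-value bottleneck under random and adversarial input shifts. At risk $\rho$ and radius $t$ it is governed by $CKL\ln(2\min\{C,L(t+1)/\rho\})$. No family of perturbations raises this complexity above the parameter count by more than a factor $\ln 2C$.

## References

- Attias, I., Kontorovich, A., Mansour, Y. Improved generalization bounds for adversarially robust learning. *JMLR*, 2022.
- Chow, C. K. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.
- Csikós, M., Kupavskii, A., Mustafa, N. H. Optimal bounds on the VC-dimension. arXiv:1807.07924, 2018.
- Cullina, D., Bhagoji, A. N., Mittal, P. PAC-learning in the presence of evasion adversaries. *NeurIPS*, 2018.
- Daniely, A., Shalev-Shwartz, S. Optimal learners for multiclass problems. *COLT*, 2014.
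- Delgosha, P., Hassani, H., Pedarsani, R. Generalization properties of adversarial training for $\ell_0$-bounded adversarial attacks. arXiv:2402.03576, 2024.
- Dudley, R. M. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
- Eisenstat, D., Angluin, D. The VC dimension of $k$-fold union. *Inform. Process. Lett.*, 2007.
- Elizalde, S., Woods, K. Bounds on the number of inference functions of a graphical model. *Statistica Sinica*, 2007.
- Giné, E., Koltchinskii, V. Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, 2006.
- Graham, R. L., Yao, A. C., Yao, F. F. Information bounds are weak in the shortest distance problem. *J. ACM*, 1980.
- Joag-Dev, K., Proschan, F. Negative association of random variables with applications. *Ann. Statist.*, 1983.
- Kawaguchi, K., Deng, Z., Luh, K., Huang, J. Robustness implies generalization via data-dependent generalization bounds. *ICML*, 2022.
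- Kontorovich, A., Larsen, K. G. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.
- Li, Y., Long, P. M., Srinivasan, A. Improved bounds on the sample complexity of learning. *JCSS*, 2001.
- Maass, W. Neural nets with superlinear VC-dimension. *Neural Computation*, 1994.
- Massart, P. About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.*, 2000.
- Montasser, O., Hanneke, S., Srebro, N. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.
- Träuble, F., Goyal, A., Rahaman, N., Mozer, M., Kawaguchi, K., Bengio, Y., Schölkopf, B. Discrete key-value bottleneck. *ICML*, 2023. arXiv:2207.11240.
- van der Vaart, A. W., Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.
- Wang, Y., Zhang, H., Chen, H., Boning, D., Hsieh, C.-J. On $\ell_p$-norm robustness of ensemble decision stumps and trees. *ICML*, 2020.
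- Xu, H., Mannor, S. Robustness and generalization. *Machine Learning*, 2012.

## A. Proof of Theorem 3.1

We use two standard results. Let $Q_n$ be the empirical measure of $n$ independent draws from a distribution $Q$ on a finite set. Let $\mathcal F$ be a class of $[0,1]$-valued functions, and put $Z=\sup_{f\in\mathcal F}|Qf-Q_nf|$.

*Symmetrization and chaining* (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8). Let $N(u)$ be the largest size of a subset of $\mathcal F$ with pairwise $L_2(Q_n)$ distances greater than $u$. If $\sigma^2\ge\sup_fQ_nf^2$, where $\sigma$ may depend on the sample, then
$$\mathbb EZ\le\frac c{\sqrt n}\,\mathbb E\int_0^\sigma\sqrt{\ln(2N(u))}\,du.\tag{6}$$

*Talagrand's inequality* (Massart, 2000). If every $f\in\mathcal F$ has variance at most $\rho$, then for $\lambda>0$, with probability at least $1-e^{-\lambda}$,
$$Z\le c\big(\mathbb EZ+\sqrt{\rho\lambda/n}+\lambda/n\big).\tag{7}$$

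### A.1. Counting Error Patterns

Put $V(s)=(2e(1+s/D))^D$. An $\ell_1$ ball of radius $s$ with integer center contains at most $2^D\binom{\lfloor s\rfloor+D}{D}\le V(s)$ points of $\mathbb Z^D$. Also, $s$ affine hyperplanes divide $\mathbb R^D$ into at most $\sum_{k\le D}\binom sk\le V(s)$ open regions.

**Lemma A.1.** *Let $W_1,\dots,W_m\subset\mathbb Z^D$ be finite and nonempty, and let $b_i:W_i\to\mathbb R$. Say that $v$ selects $(w_1,\dots,w_m)$ if each $w_i$ is the unique maximizer of $\langle v,w\rangle+b_i(w)$ over $W_i$. Then distinct selected tuples have distinct sums.*

*Proof.* Suppose that $v$ and $v'$ select different tuples $(w_i)$ and $(w_i')$ with the same sum. Adding the optimality inequalities for $v$, at least one of which is strict, gives $\sum_ib_i(w_i)>\sum_ib_i(w_i')$. The inequalities for $v'$ give the reverse. ∎

Call $v$ *generic* if $\langle v,w\rangle\ne0$ for all nonzero $w\in\mathbb Z^D$. Every classifier $f_v$ is realized by a generic vector. Indeed, subtracting $j\eta$ from the score of label $j$, for small $\eta>0$, removes all ties without changing any prediction. The classifier is then constant in a neighborhood of the new vector, and generic vectors are dense.

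Let $\mathcal Z$ be the finite set of pairs $(U,y)$, where $y\in[L]$ and $U$ is a nonempty subset of a Hamming ball of radius $t$. The *error set* of $v$ is
$$E(v)=\{(U,y)\in\mathcal Z:\ f_v(a)\ne y\text{ for some }a\in U\}.$$

**Lemma A.2.** *Fix $z_1,\dots,z_m\in\mathcal Z$ and consider the patterns $(\mathbf 1\{z_i\in E(v)\})_{i\le m}$ as $v$ varies.*

1. *At most $V(2Cs)$ patterns have at most $s$ ones.*
2. *There are at most $V(4(t+1)Lm)^2$ patterns in total.*

*Proof.* Write $z_i=(U_i,y_i)$ and $\psi_i(a,j)=\phi(a,j)-\phi(a,y_i)$. It suffices to consider generic $v$. We apply Lemma A.1 with zero offsets.

For part 1, take
$$W_i=\{0\}\cup\{\psi_i(a,j):a\in U_i,\ j\ne y_i\}.$$
The selected $w_i$ is nonzero exactly when $z_i\in E(v)$, and then $\|w_i\|_1=2C$. The sum $\sum_iw_i$ therefore determines the pattern. If the pattern has at most $s$ ones, this sum has $\ell_1$ norm at most $2Cs$.

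For part 2, take $W_{ij}=\{\psi_i(a,j):a\in U_i\}$ for all $i$ and all $j\ne y_i$. Let $a^i$ be the center of a ball of radius $t$ containing $U_i$. Every element of $W_{ij}$ is within $\ell_1$ distance $4t$ of $\psi_i(a^i,j)$. Hence there are at most $V(4tLm)$ selected tuples $(w_{ij})$. Given the tuple, the pattern is determined by the signs of at most $Lm$ nonzero numbers $\langle v,w_{ij}\rangle$. This leaves at most $V(Lm)$ possibilities. ∎

### A.2. Local Packing Numbers

We record two elementary facts.

**(F1)** Suppose that $N\ge2$ functions disagree pairwise with probability greater than $\alpha\in(0,1]$. Then $m=\lceil4\ln N/\alpha\rceil\le6\ln N/\alpha$ independent points distinguish all of them with probability at least $1-\binom N2N^{-4}\ge7/8$.

**(F2)** If $A\ge1$ and $N\le2V(A\ln N)^2$, then $\ln N\le cD\ln(2A)$. To see this, put $x=(\ln N)/D$. Then $x\le\ln2+2\ln(2eA)+2\ln(1+x)$, and $2\ln(1+x)\le x/2+2$.

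**Lemma A.3.** *Let $P$ be any distribution on $\mathcal Z$, and let $\rho,\eta\in(0,1]$. If $N$ error sets satisfy $P(E)\le\rho$ and pairwise $P(E\triangle E')>\eta\rho$, then*
$$\ln N\le c\big(\Gamma_t(\rho)+D\ln(1/\eta)\big).$$

*Proof.* Assume $N\ge2$, and draw $m$ points from $P$ as in (F1) with $\alpha=\eta\rho$. By Markov's inequality, each set contains more than $4\rho m$ of the points with probability at most $1/4$. By Markov's inequality again, with probability at least $1/2$, at most half of the sets do so.

Some sample therefore carries at least $N/2$ distinct patterns with at most $4\rho m$ ones each. The two parts of Lemma A.2 give
$$\frac N2\le V\Big(\frac{48C\ln N}{\eta}\Big),\qquad\frac N2\le V\Big(\frac{24L(t+1)\ln N}{\eta\rho}\Big)^2.$$
Apply (F2) with $A=48\min\{C,L(t+1)/\rho\}/\eta$. ∎

### A.3. Relative Deviations

Draw independent copies $\epsilon_i$ of the noise and set $z_i=(G_{\epsilon_i}(x_i),y_i)$. These are i.i.d. from a distribution $Q$ on $\mathcal Z$, and $R_G(v)=Q(E(v))$. Let $Z_\rho$ be the maximum of $|Q(E)-Q_n(E)|$ over error sets with $Q(E)\le\rho$, or zero if there are none.

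All these sets have $Q_n(E)\le\hat\rho:=\min\{1,\rho+Z_\rho\}$. Apply (6) with $\sigma^2=\hat\rho$, and bound $N(u)$ by Lemma A.3 with $P=Q_n$, level $\hat\rho$ and $\eta=u^2/\hat\rho$. Since $D\ln2\le\Gamma_t(\hat\rho)\le\Gamma_t(\rho)$, Jensen's inequality gives
$$\mathbb EZ_\rho\le c\sqrt{(\rho+\mathbb EZ_\rho)\,\Gamma_t(\rho)/n}.$$
Solving this quadratic inequality yields
$$\mathbb EZ_\rho\le c\Big(\sqrt{\rho\,\Gamma_t(\rho)/n}+\Gamma_t(\rho)/n\Big).\tag{8}$$

We next bound the number of risk levels that occur. Put $N_0=K^CL$, so that $4\le N_0\le e^D$. Each error set is a union of some of the $N_0$ sets
$$\{(U,y'):a\in U,\ y'=y\},\qquad(a,y)\in\mathcal A\times[L].$$
Its probability lies in $[\mu,N_0\mu]$, where $\mu$ is the largest probability of a set in the union. Hence the positive risks occupy at most $N_0(\log_2N_0+2)\le e^{2D}$ of the intervals $(2^{-k-1},2^{-k}]$.

Apply (7) and (8) at the right endpoint $\rho$ of each occupied interval, with $\lambda=2D+\ln(4/\delta)$. If $R=R_G(v)$ lies in that interval, then $\rho\le2R$ and $\Gamma_t(\rho)\le\Gamma_t(R)$. So, with probability at least $1-\delta/4$, every $v$ with $R>0$ satisfies
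$$R-Q_n(E(v))\le c\big(\sqrt{R\beta}+\beta\big),\qquad\beta=\frac{\Gamma_t(R)+\ln(1/\delta)}n.$$
If $\beta\le R$, then $\beta\le\sqrt{R\beta}$. Otherwise the left side is at most $R\le\sqrt{R\beta}$. Thus, for a universal constant $c_1$,
$$R-Q_n(E(v))\le c_1\sqrt{R\beta}.\tag{9}$$

### A.4. Averaging Out the Noise

Let $\mathcal S$ be the $\sigma$-field generated either by $(x_i,y_i)_i$ or by $(\kappa(x_i),y_i)_i$. Then $r_0(v)=\mathbb E[Q_n(E(v))\mid\mathcal S]$ equals $\hat R_G(v)$ or $\bar R_G(v)$, respectively. In both cases the $z_i$ are conditionally independent given $\mathcal S$.

Consider the $\mathcal S$-measurable event that some $v$ has
$$R-r_0(v)>c_1\sqrt{R\beta}+\sqrt{2R/n}.$$
On this event, choose the first such classifier in a fixed ordering of the finitely many classifiers. The conditional variance of $Q_n(E(v))$ is at most $r_0(v)/n\le R/n$. By Chebyshev's inequality, with conditional probability at least $1/2$ we have $Q_n(E(v))\le r_0(v)+\sqrt{2R/n}$, and then (9) fails. The event therefore has probability at most $\delta/2$.

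A union bound over the two choices of $\mathcal S$ proves (2), since $\sqrt{2R/n}\le c\sqrt{R\beta}$.

Inequality (3) follows from $\Gamma_t(R)\le\Gamma_t(1)+D\ln(1/R)$ and $R\ln(1/R)\le1/e$. For (4), the bound $\Gamma_t\le D\ln2C$ gives $R\le r+c\sqrt{R\Delta}$. This implies $\sqrt R\le\sqrt r+c\sqrt\Delta$, which we substitute back. ∎

*Proof of Corollary 3.2.* Apply (3) to the Hamming balls of radii $0,\dots,C$, each with failure probability $\delta/(C+1)$. The extra term $\ln(C+1)\le D$ is absorbed in the constant. If a shifted input is misclassified, then either more than $t$ keys have changed or the ball of radius $t$ around $\kappa(x)$ contains an error. ∎

## B. Proof of Theorem 3.3

By Jensen's inequality, the expected gap is at most $\mathbb EZ_\rho$. It is also at most $\rho$. Together with (8), this proves the upper bound.

For the lower bound, we build small configurations on binary keys and pack many copies of them into the bottleneck. Put
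$$t'=\min\{t,\lfloor C/4\rfloor\},\qquad C_*=C-\lfloor C/2\rfloor-\lfloor C/4\rfloor.$$
Then $t'+1\ge(t+1)/4$ and $C_*\ge C/4$. All examples will have label $L$. Call a tuple *vulnerable* for $v$ if $f_v\ne L$ somewhere within Hamming distance $t'$ of it.

### B.1. Gadgets and Their Replication

For $w\in\mathbb R^d$ and $x\in\{0,1\}^d$, let
$$\operatorname{cost}_s(w,x)=\min\{\langle w,x'\rangle:x'\in\{0,1\}^d,\ d_H(x,x')\le s\}.$$
When $w\ge0$, this is the sum of the terms $w_hx_h$ after the $s$ largest are removed.

A set of positions in an array is *admissible* if it has at most one position in each row. A *$(d,l,s)$-gadget* is an $N\times J$ array of points of $\{0,1\}^d$ such that, for every admissible $F$, there are $w_1,\dots,w_l\in\mathbb R^d$ with two properties.

- **(G1)** The quantity $\min_u\operatorname{cost}_s(w_u,x)$ is less than $1$ at the positions in $F$ and greater than $1$ at all other positions.
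- **(G2)** If $s\ge1$, then $w_u\ge0$ and $\operatorname{cost}_{s-1}(w_u,x)>1$ for all $u$ and all points $x$ of the array.

Its *efficiency* is $N\ln(2J)/(dl)$.

**Lemma B.1.** *Suppose that an $N\times J$ gadget has $d\le C_*$, $l\le L-1$ and $s\le t'$. Then there are an $N'\times J$ array in $\mathcal A$ with $N'\ge ND/(64dl)$, and a further tuple $a^0$, with the following property. For every admissible $F$, some $v$ makes exactly the positions in $F$ vulnerable and does not make $a^0$ vulnerable.*

This property forces all these tuples to be distinct.

*Proof.* Designate $C_*$ *data heads*, $\lfloor C/2\rfloor$ *address heads* and $t'-s$ *decoy heads*. Any other heads are ignored. Form $\lfloor C_*/d\rfloor$ disjoint blocks of $d$ data heads. From the labels $1,\dots,L-1$, form $\lfloor(L-1)/l\rfloor$ disjoint teams of size $l$. Give each team its own address, meaning an assignment of keys to the address heads. Since $L\le K^{\lfloor C/2\rfloor}$, this is possible with an address left unused.

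Make one copy of the gadget for each block $B$, key $k\in\{1,\dots,K-1\}$ and team $\tau$. In this copy, a point $x$ becomes the tuple with keys $kx$ on $B$, the address of $\tau$ on the address heads, and key $0$ elsewhere. The number of copies is at least
$$\frac{C}{8d}\cdot\frac K2\cdot\frac L{4l}=\frac{D}{64dl}.$$
Obtain $a^0$ from any one of these tuples by substituting the unused address.

Given $F$, let $w_u^{B,k,\tau}$ be the weights that the gadget provides in each copy. Give label $L$ the score $0$, and give the other labels outside all teams the score $-1$.

For the $u$-th label of team $\tau$, set $\omega_h(0)=0$. For $h\in B$ and $k\ge1$, let $\omega_h(k)$ be the entry of $w_u^{B,k,\tau}$ at $h$. Give this label the score
$$1-\sum_{h\text{ in a block}}\omega_h(a_h)-H\cdot\#\{\text{address heads that differ from the address of }\tau\}-H\cdot\#\{\text{decoys with key}\ne1\},$$
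where $H>1+\sum_h\max_k|\omega_h(k)|$. This score is additive over heads. It is negative unless the address matches and all decoys have key $1$.

Consider a tuple built from $(B,k,x)$. To make the score nonnegative, the adversary must spend $t'-s$ changes on the decoys.

If the tuple has the address of $\tau$, then $s$ changes remain, and the best resulting score is $1-\operatorname{cost}_s(w_u^{B,k,\tau},x)$. For $s\ge1$ this uses $\omega_h\ge0=\omega_h(0)$, so that the best change of a data head is to key $0$.

If the tuple has any other address, at least one further change is needed. This is impossible when $s=0$. When $s\ge1$, the score is then at most $1-\operatorname{cost}_{s-1}(w_u^{B,k,\tau},x)$, which is negative by (G2).

So only a tuple's own team can make it vulnerable, and (G1) finishes the proof. ∎

### B.2. Storing Bits in a Permutation

From now on $m=4^b$ with $b\ge1$. A *test* is a pair $(j,T)$ with $j\in[m]$ and $T\subseteq[m]$. A permutation $\pi$ of $[m]$ *passes* it if $\pi^{-1}(j)\in T$.

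**Lemma B.2.** *There are $bm/2$ tests such that every subset of them is exactly the set passed by some permutation.*

*Proof.* Let $p=2^b$. Identify the domain of $\pi$ with $\mathbb F_p^2$, and identify $\mathbb F_p$ with $\{0,1\}^b$. Assign to each $j\in[m/2]$ a slope $\alpha_j\in\mathbb F_p$, using each slope $p/2$ times. For each such $j$ and each of the $b$ bit positions, take the test $(j,T)$ in which $T$ consists of the points $(u_1,u_2)$ for which that bit of $u_2-\alpha_ju_1$ is $1$.

Prescribing all outcomes amounts to prescribing, for each $j\in[m/2]$, a line of slope $\alpha_j$ that must contain $\pi^{-1}(j)$. A set of indices with $k\le p$ distinct slopes has at most $kp/2$ members. Its lines cover at least $kp-\binom k2\ge kp/2$ points. By Hall's theorem the lines have distinct representatives, and we extend this assignment to a permutation. ∎

### B.3. Four Gadgets

**The trivial gadget.** Take $d=l=N=J=1$ and $s=0$, with the point $x=1$ and weight $0$ or $2$. Its efficiency is $\ln2$.

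**The gadget for changed keys.** Take $l=J=1$ and $s=2m$. There is one row for each $i\in[m]$ and each test $(j,T)$ of Lemma B.2, so $N=bm^2/2$. Given $F$, choose permutations $\pi_i$ that pass exactly the tests prescribed by $F$. Put
$$H=2m^2,\qquad\sigma_j=2\sum_{k=1}^m\min\{k,j\}\in[0,H].$$
The coordinates and their weights are as follows.

- Each pair $(i,u)\in[m]^2$ has four *storage* coordinates, with weights $H+\pi_i(u)-1$, $H+\pi_i(u)+1$, $H+\pi_i(u)$ and $H+\pi_i(u)$.
- Each $j\in[m]$ has $2m$ *control* coordinates of weight $H+j$, and one *offset* coordinate of weight $H-\sigma_j$.

Thus $d=6m^2+m\le7m^2$. The point in row $(i,(j,T))$ switches on the controls and the offset of $j$. For each $u$, it also switches on the first two storage coordinates of $(i,u)$ if $u\in T$, and the last two otherwise.

Pair the $2m$ active storage coordinates with the $2m$ active controls. In each pair the larger weight is at least $H+j$ and the smaller is at most $H+j$. The offset is at most $H$. Removing the $2m$ largest weights therefore leaves the offset and the smaller weight of each pair.

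For integers $k$ and $j$,
$$\min\{k-1,j\}+\min\{k+1,j\}=2\min\{k,j\}-\mathbf 1\{k=j\}.$$
Since $\pi_i$ is a permutation, the smaller weights sum to $2mH+\sigma_j-\mathbf 1\{\pi_i^{-1}(j)\in T\}$. Hence
$$\operatorname{cost}_{2m}=(2m+1)H-\mathbf 1\{\pi_i^{-1}(j)\in T\},\qquad\operatorname{cost}_{2m-1}\ge\operatorname{cost}_{2m}+H.$$
Dividing all weights by $(2m+1)H-\frac12$ gives (G1) and (G2). The efficiency is at least $(b\ln2)/14$.

**The gadget for small risk.** Take $l=1$ and $s=0$. Rows are indexed by $i\in\mathbb F_m^2$ and columns by $j\in[m]$. Given integers $(\xi_i)$, use the following coordinates and weights.

- Each of the $m^2$ non-vertical lines $\lambda\subset\mathbb F_m^2$ has a coordinate of weight $-2\sum_{i\in\lambda}\xi_i$.
- Each $i\in\mathbb F_m^2$ has a *correction* coordinate of weight $2\xi_i$ and a *selector* coordinate of weight $\xi_i^2$.
- Each $j\in[m]$ has a coordinate of weight $j^2+\frac12$.

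The point $x_{ij}$ switches on $j$ fixed non-vertical lines through $i$, the corrections of all other points on those lines, the selector of $i$, and the coordinate of $j$. The lines meet only at $i$, so
$$\langle w,x_{ij}\rangle=(\xi_i-j)^2+\tfrac12.\tag{10}$$
Let $\xi_i$ be the column that $F$ chooses in row $i$, or $0$ if it chooses none. Then (G1) holds. Here $d=3m^2+m\le4m^2$, $N=m^2$ and $J=m$, so the efficiency is at least $\frac14\ln(2m)$.

**The gadget for many labels.** Take $l=m$, $s=0$ and $J=1$. For each $i\in\mathbb F_m^2$ and each test $(j,T)$, take the point $x_{ij}$ above, followed by the indicator vector of $[m]\setminus T$. Given $F$, choose permutations $\pi_i$ that pass exactly the prescribed tests.

Let $w_u$ consist of the weights above for $\xi_i=\pi_i(u)$, followed by the $u$-th unit vector. By (10), its inner product with the point is
$$(\pi_i(u)-j)^2+\tfrac12+\mathbf 1\{u\notin T\}.$$
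The minimum over $u$ is $1/2$ if $\pi_i$ passes the test and at least $3/2$ otherwise. Here $d=3m^2+2m\le4m^2$ and $N=bm^3/2$, so the efficiency is at least $(b\ln2)/8$.

**Choosing a gadget.** Let $q=\min\{C_*,L(t'+1)/\rho\}$, so that $\Gamma_t(\rho)\le D\ln(8q)$. If $q<16^3$, use the trivial gadget.

Otherwise let $m=4^b$ be the largest power of $4$ with $4m\le q^{1/3}$. Then $b\ge1$, $7m^2\le C_*$ and $b\ge c'\ln(8q)$. At least one of $t'+1$, $1/\rho$ and $L$ is at least $4m$. Use the gadget for changed keys, for small risk or for many labels, respectively.

In every case Lemma B.1 applies and gives an $N'\times J$ array with
$$N'\ln(2J)\ge c'\,\Gamma_t(\rho),\qquad J\rho\le1.\tag{11}$$

### B.4. From Arrays to Generalization Gaps

**Lemma B.3.** *Let $X_1,\dots,X_J$ count the occurrences, in $n$ independent trials, of $J$ disjoint events of probability $\theta\in(0,1/2]$ each. Put $\mu=n\theta$. Then*
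$$\mathbb E\big(\mu-\min_jX_j\big)_+\ge c'\min\big\{\mu,\sqrt{\mu\ln(2J)}\big\}.$$
*If $\mu\le\frac14\ln(2J)$, then also $\Pr(\min_jX_j=0)\ge1/2$.*

*Proof.* Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, for every $x$,
$$\Pr(\min_jX_j>x)\le\Pr(X_1>x)^J\le e^{-J\Pr(X_1\le x)}.\tag{12}$$
For the second claim, $\Pr(X_1=0)\ge e^{-2\mu}\ge(2J)^{-1/2}$. So (12) at $x=0$ is at most $e^{-\sqrt{J/2}}<1/2$.

For the first claim, suppose first that $\ln J<16$. The variance of $X_1$ is $\sigma^2\ge\mu/2$, and its fourth central moment is at most $3\sigma^4+\sigma^2$. Hölder's inequality gives
$$2\,\mathbb E(\mu-X_1)_+=\mathbb E|X_1-\mu|\ge\frac{\sigma^2}{\sqrt{1+3\sigma^2}},$$
which suffices.

Now suppose that $\ln J\ge16$. Put $u=\min\{\mu,\frac12\sqrt{\mu\ln J}\}$ and $A=\{X_1\le\mu-u/2\}$. Under the binomial law with success probability $\theta-u/n$, the event $A$ has probability at least $1/2$. This is clear if $u=\mu$. Otherwise $u^2/4\ge\mu$, and it follows from Cantelli's inequality.

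The likelihood ratio of that law to the law of $X_1$ has second moment
$$\Big(1+\frac{(u/n)^2}{\theta(1-\theta)}\Big)^n\le e^{2u^2/\mu}\le\sqrt J.$$
By Cauchy–Schwarz, $\Pr(A)\ge1/(4\sqrt J)$. By (12), $\min_jX_j\le\mu-u/2$ with probability at least $1-e^{-\sqrt J/4}\ge1/2$. ∎

To finish, give each tuple of the array in (11) probability $\theta=\rho/N'$, and give $a^0$ the remaining mass $1-J\rho$. Since $\kappa$ is onto, this lifts to a distribution on $\mathcal X$. All labels equal $L$.

In each row, the training rule makes a least frequent tuple vulnerable, provided that its count is below $\mu=n\theta$. No other tuple in the support is made vulnerable. The risk is at most $N'\theta=\rho$. By Lemma B.3, the expected gap is at least
$$c'\,\frac{N'}n\min\big\{\mu,\sqrt{\mu\ln(2J)}\big\}=c'\min\Big\{\rho,\sqrt{\rho N'\ln(2J)/n}\Big\}.$$
With (11), this is the claimed lower bound.

If $n\rho\le\frac14N'\ln(2J)$, let the rule instead make one unseen tuple vulnerable in every row that has one. Its worst-case training error is zero. By the second part of Lemma B.3, its expected risk is at least $\rho/2$. ∎

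## C. Proof of Theorem 3.4

Rescale so that $M=1$. Let $Q$ be the law of $(\kappa(g_\epsilon(x)),y)$, and let $Q_n$ be the empirical measure of the pairs $(\kappa(g_{\epsilon_i}(x_i)),y_i)$. Write $\ell_v(a,y)=\ell(p_v(a),y)$.

The training loss plus $\mathcal B_{g_\epsilon}$ equals $\mathbb E[Q_n\ell_v\mid(\kappa(x_i),y_i)_i]$. It changes by at most $1/n$ when one example is replaced. By McDiarmid's and Jensen's inequalities, with probability at least $1-\delta$ the gap is at most
$$\mathbb E\sup_v|Q\ell_v-Q_n\ell_v|+\sqrt{\ln(1/\delta)/(2n)}$$
for all $v$. The expectation is at most $\sum_z\mathbb E|Q(z)-Q_n(z)|\le\sqrt{|\mathcal K|L/n}$. This is the classical first term of the minimum.

For the second term, let $\Lambda<\infty$ and $q=\min\{C,L\}$. For $\gamma\in\mathbb R^L$, let $f_v(a,\gamma)$ be the smallest $j$ maximizing $\langle v,\phi(a,j)\rangle+\gamma_j$. We count the label vectors that these maps produce on $m$ given pairs $(a^i,\gamma^i)$. Ties can be removed as in Section A.1.

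Lemma A.1, with $W_i=\{\phi(a^i,j):j\in[L]\}$ and offsets $\gamma^i_j$, bounds the count by $V(Cm)$. The label vector is also determined by a region in an arrangement of at most $L^2m$ affine hyperplanes. The count is therefore at most $V(q^2m)$.

Now draw $a$ from the first marginal of $Q_n$. Independently, let $\gamma=0$ with probability $1/2$, and otherwise let $\gamma$ have independent standard Gumbel coordinates. In the second case $f_v(a,\gamma)$ has law $p_v(a)$ given $a$, by the Gumbel-max identity. Hence $f_v(a,\gamma)\ne f_{v'}(a,\gamma)$ with conditional probability at least $\mathrm{TV}(p_v(a),p_{v'}(a))$. Condition (5) gives
$$Q_n(\ell_v-\ell_{v'})^2\le Q_n|\ell_v-\ell_{v'}|\le2\Lambda\Pr\big(f_v(a,\gamma)\ne f_{v'}(a,\gamma)\big).$$

Suppose that $N\ge2$ of the functions $\ell_v$ have pairwise $L_2(Q_n)$ distances greater than $u\in(0,1]$. By (F1) with $\alpha=u^2/(2\Lambda)$, we have $N\le V(12q^2\Lambda\ln N/u^2)$. By (F2), $\ln N\le cD\ln(2q\Lambda/u)$. Then (6) with $\sigma=1$ bounds the expectation by $c\sqrt{D\ln(2q\Lambda)/n}$, as required.

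For the last claim, put $\iota(a)=\sum_ha_hK^{h-1}\in\{0,\dots,K^C-1\}$, and list the subsets of $\mathcal A$ as $F_0,F_1,\dots$. For each index $k$, the log-odds $\ln(p_1/p_2)=\iota(a)+kK^C$ are additive over heads, so some $v$ realizes them. These numbers are distinct for distinct pairs $(a,k)$.

Let the loss be $1$ when the log-odds equal $\iota(a)+kK^C$ with $a\in F_k$, and $0$ otherwise. Every subset of $\mathcal A$ is then the set on which some model has loss $1$. Take the uniform distribution on $\mathcal A$, and let the rule choose the set of tuples seen fewer than $nK^{-C}$ times. Lemma B.3 with $J=1$, summed over all tuples, gives the stated gap. ∎

## D. Why Does a Linear Probe Fail?

*Proof of Proposition 3.5.* Let $N=10n$. Choose distinct unit vectors $w_F\in\mathbb R^2$, one for each $F\subseteq[N]$. Choose $\theta\in(0,1)$ larger than every $\langle w_F,w_{F'}\rangle$ with $F\ne F'$.

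For $i\in[N]$, let $z$ on $[3i,3i+1]$ run along the segment from $0$ to $w_F$ and back, once for each $F$ containing $i$. Let $z=0$ elsewhere. The input is uniform on $\{3i:i\in[N]\}$, and the label is always $2$.

Consider the probe that predicts label $1$ exactly when $\langle w_F,z(x)\rangle>\theta$. It makes an error somewhere in $\mathcal U(3i)$ if and only if $i\in F$. Take $F$ to be the set of indices missing from the sample. The worst-case training error is then zero, and the worst-case risk is $|F|/N\ge9/10$. ∎

The probe fails because the adversary's best responses can be any of arbitrarily many real vectors. Behind a bottleneck they are integer vectors of $\ell_1$ norm at most $2C$, and Lemma A.2 applies.
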